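# OPTIMAL CONTROL OF THE MARGUERRE–VON KÁRMÁN EQUATIONS: UNIQUENESS FOR GENERIC TARGETS AND ALL BUT FINITELY MANY CONTROL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal control of a clamped Marguerre–von Kármán shallow shell over a bounded, simply connected Lipschitz domain. The vertical load ranges over a ball of $L^2$, and the middle surface $\theta\in H_0^2$ satisfies $\Delta^2\theta\in L^2$. The curvature, the lateral load and the radius may be arbitrarily large, so a control may have several states. For the quadratic tracking cost and every target outside a meagre, Gauss null set, we prove that the optimal pair is unique for all but finitely many values of the control weight. For differentiable convex costs that are strongly convex in the control, we derive the optimality system, also at singular states, for all radii outside a locally finite set. Below the buckling load, on a sufficiently small ball centred at $-\Delta^2\theta$ and containing the reference control, the tracking problem has a unique solution for every target and every weight. Examples show that the exceptional targets, weights and radii occur, and that the order of the last restriction on the radius is sharp.

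2020 *Mathematics subject classification*: primary 49K20; secondary 35Q93, 49J20, 49K40, 74K25.

*Keywords and phrases*: Marguerre–von Kármán equations, optimal control, uniqueness, buckling, analytic Fredholm maps.

## 1. Introduction

The Marguerre–von Kármán equations describe the equilibria of a thin elastic shallow shell under vertical and lateral forces. They go back to Marguerre and to von Kármán and Tsien, and they contain the von Kármán plate equations as the flat case; see Ciarlet [8]. A shell can buckle or snap through. Accordingly, these equations may have several solutions, and their linearization may be singular.

Bock et al. [4] studied the optimal control of plates in a range where neither happens. Riahi and Ghezal [17] extended that work to shallow shells, proving existence, uniqueness and a necessary optimality condition. Their uniqueness result [17, Theorem 6.3] requires a lateral load below buckling, a small ball of controls, and a control weight $\rho$ above a threshold.

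For plates under large vertical loads, Bock et al. [5] obtained optimal pairs and necessary conditions. Mallik et al. [14] gave first- and second-order conditions at nonsingular local solutions. For semilinear equations with several states, we refer to Bonnans and Casas [6] and to Vexler [19], who obtain optimality systems by unique continuation.

Uniqueness cannot hold for all data in nonlinear tracking problems, as Pighin [15] and Christof and Hafemeyer [7] have shown. Results for generic data at a fixed weight are classical; see Baranger [2] and, for the Navier–Stokes system, Fursikov [12]. When the weight varies, Fornasier et al. [10] show that all minimizers have the same control cost outside a countable set of weights, although the minimizers may still differ.

Our aim is to remove the three restrictions of [17] for generic targets, and to replace the threshold on $\rho$ by a finite exceptional set. We know of no earlier result of this form for shells or plates. We also give a range in which the threshold can be removed for every target.

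Section 2 states the problem and the results, and Section 3 collects the tools. Section 4 treats the reduced equation and Section 5 the existence of optimal controls. The optimality system and the uniqueness theorems are proved in Section 6. Section 7 contains the examples, and Section 8 some comments.

## 2. Problem formulation and contributions

Let $\omega\subset\mathbb R^2$ be a bounded, simply connected domain with Lipschitz boundary $\gamma$. We write $(\cdot,\cdot)_0$ for the scalar product of $L^2=L^2(\omega)$ and $(\eta,\varphi)_\Delta=(\Delta\eta,\Delta\varphi)_0$ for that of $H_0^2$. Throughout the paper,
$$\lambda\in\mathbb R,\qquad \theta_0\in H^2,\qquad \theta\in H_0^2,\qquad \Delta^2\theta\in L^2. \tag{2.1}$$
Here $\lambda\theta_0$ is the stress function of the lateral load and $\theta$ defines the middle surface. The canonical equations are
$$\begin{cases}\Delta^2\xi=[\Phi,\xi]+\lambda[\theta_0,\xi]+v+\Delta^2\theta&\text{in }\omega,\\ \Delta^2\Phi=[\theta,\theta]-[\xi,\xi]&\text{in }\omega,\\ \xi=\partial_\nu\xi=\Phi=\partial_\nu\Phi=0&\text{on }\gamma,\end{cases}$$
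where $[\eta,\varphi]=\partial_{11}\eta\,\partial_{22}\varphi+\partial_{22}\eta\,\partial_{11}\varphi-2\partial_{12}\eta\,\partial_{12}\varphi$. We take the shifted vertical load $u=v+\Delta^2\theta$ as the control.

Let $G:H^{-2}\to H_0^2$ be the inverse of $\Delta^2$, and put
$$B(\eta,\varphi)=G[\eta,\varphi],\quad C(\eta)=B(B(\eta,\eta),\eta),\quad \psi=\lambda\theta_0+B(\theta,\theta),\quad S=I-B(\psi,\cdot).$$
Eliminating $\Phi$ as in [17, Section 4.1] gives the state equation
$$A(\xi):=S\xi+C(\xi)=Gu. \tag{2.2}$$
We say that the shell is *below buckling* if
$$K:=\inf\{(S\eta,\eta)_\Delta:\|\eta\|_\Delta=1\}>0.$$

Let $Y$ be either $L^2$ or $H_0^2$. Given a centre $u_c\in L^2$, a radius $0<R<\infty$ and a target $z\in Y$, we consider the problem
$$\text{minimize } J(\xi)-(z,\xi)_Y+j(u)\quad\text{subject to (2.2) and } \|u-u_c\|_0\le R. \tag{2.3}$$
Its global minimizers $(\xi,u)$ are the *optimal pairs*. We use two hypotheses.

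**(H1)** The functionals $J:H_0^2\to\mathbb R$ and $j:L^2\to\mathbb R$ are $C^1$. Moreover, $J$ and $j-\frac\rho2\|\cdot\|_0^2$ are convex, for some $\rho>0$.

**(H2)** Hypothesis (H1) holds, and $J$ and $j$ are $C^2$.

The costs of [17, Theorem 6.3] satisfy (H1), with $z=0$. Up to a constant, the quadratic tracking cost
$$\tfrac12\|\xi-z\|_Y^2+\tfrac\rho2\|u-u_d\|_0^2,\qquad u_d\in L^2, \tag{2.4}$$
has the form in (2.3) and satisfies (H2). In [17], the shell is below buckling, $u_c=0$, and $R$ is at most an explicit multiple of $K^{3/2}$.

A subset of $Y$ is *Gauss null* if it has measure zero for every nondegenerate Gaussian measure on $Y$. Our contributions are as follows. The first three require no smallness of $\lambda$, $\theta$, $u_c$ or $R$.

1. **Main result (Theorem 6.3).** For the cost (2.4) and every $z$ outside a meagre, Gauss null set, the optimal pair is unique for all but finitely many $\rho\in(0,\infty)$.
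2. For a fixed cost satisfying (H2), the targets with several optimal pairs form a nowhere dense, Gauss null set (Theorem 6.2).
3. Under (H1), every local minimizer satisfies the optimality system, provided that $R$ avoids a locally finite set that does not depend on the cost (Theorems 4.5 and 6.1).
4. If $K>0$, $u_c=0$ and $\|u_d\|_0\le R\le cK^{3/2}$, then uniqueness for (2.4) holds for every target and every $\rho>0$ (Theorem 6.4). Here $c>0$ depends only on $\omega$ and a bound for $\|\psi\|_{H^2}$.

REMARK 2.1. Hypothesis (4.5) of [17] also asks that $L_1=B(\chi,\cdot)$ be positive definite, where $\chi=B(\theta,\theta)$. We do not assume this, because it excludes every curved shell. Indeed,
$$(L_1\eta,\eta)_\Delta=-\int_\omega(\operatorname{cof}\nabla^2\chi)\nabla\eta\cdot\nabla\eta\,dx.$$
Taking $\eta=n^{-1}\varphi\sin(nx_i)$ with $\varphi\in C_c^\infty(\omega)$ and $n\to\infty$, we see that $L_1\ge0$ forces $\Delta\chi\le0$. Since $\int_\omega\Delta\chi\,dx=0$, we get $\chi=0$, and then $\theta=0$ by (B3) below. The arguments of [17] need only $K>0$, and we read its results in that sense.

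## 3. Preliminary results

The letters $c$ and $\kappa$ denote positive constants that may change from line to line. We identify $j'(u)$ with an element of $L^2$, and fix $c_P$ such that $\|\eta\|_0\le c_P\|\eta\|_\Delta$. The following facts are standard [8, Theorem 5.8-2].

**(B1)** The map $B:H^2\times H^2\to H_0^2$ is bounded, and it takes weak convergence to strong convergence.

**(B2)** For $\chi\in H^2$ and $\eta,\varphi\in H_0^2$,
$$(B(\chi,\eta),\varphi)_\Delta=\int_\omega[\chi,\eta]\varphi\,dx=\int_\omega[\chi,\varphi]\eta\,dx.$$
In particular, $(C(\eta),\eta)_\Delta=\|B(\eta,\eta)\|_\Delta^2$.

**(B3)** If $\eta\in H_0^2$ and $B(\eta,\eta)=0$, then $\eta=0$.

Thus $S$ and $A'(\xi)$ are symmetric compact perturbations of the identity, and $K\le1$. Let $W=H_0^2\cap W^{2,4}(\omega)$, with norm $\|\eta\|_W=\|\nabla^2\eta\|_{L^4}$.

LEMMA 3.1. *The operator $G$ is bounded from $L^1$ to $W$ and compact from $L^2$ to $W$.*

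PROOF. We use the $W^{1,4}$ estimate for the Stokes system in a bounded planar Lipschitz domain: if $U\in H_0^1(\omega)^2$ is solenoidal and $\int\nabla U:\nabla V=\int F:\nabla V$ for all solenoidal $V\in C_c^\infty(\omega)^2$, then $\|\nabla U\|_{L^4}\le c\|F\|_{L^4}$. This follows by duality from the invertibility and the square root property of the Stokes operator for the exponents $4$ and $4/3$; see Gabel and Tolksdorf [13, Theorems 1.1 and 1.3, Section 3.4].

Extend $g\in L^1$ by zero and put $w=(2\pi)^{-1}\log|\cdot|*g$, so that $\Delta w=g$. Since $\omega$ is simply connected, every test field $V$ equals $\nabla^\perp\eta$ for some $\eta\in C_c^\infty(\omega)$. Hence $U=\nabla^\perp Gg$ satisfies
$$\int\nabla U:\nabla V=\int g\eta=\int w\operatorname{curl}V.$$
It follows that $\|Gg\|_W\le c\|w\|_{L^4(\omega)}\le c\|g\|_{L^1}$. Compactness follows from $\|w\|_{H^1(\omega)}\le c\|g\|_0$. □

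LEMMA 3.2. *Let $F:X_1\to X_2$ be a real-analytic map between Hilbert spaces whose derivative is everywhere Fredholm, and let $\mathcal K\subset F^{-1}(0)$ be compact.*

(i) *The set $\mathcal K$ is covered by finitely many sets $g_i([-1,1]^{d_i})$, where each $g_i$ is analytic near the cube.*

(ii) *The set $\mathcal K$ is covered by finitely many connected, finite-dimensional analytic submanifolds of $X_1$ contained in $F^{-1}(0)$.*

PROOF. Let $x\in\mathcal K$, and let $P$ be the orthogonal projection onto the range of $F'(x)$. By the analytic implicit function theorem, $\{PF=0\}$ is a finite-dimensional analytic manifold near $x$. Within this manifold, $F^{-1}(0)$ is the zero set of the analytic function $\|F\|^2$. Such a set has a locally finite partition into connected analytic submanifolds [3, Section 2]. Both assertions now follow by compactness. □

We also need the o-minimality of the real field with restricted analytic functions, which van den Dries [9] derived from Gabrielov's theorem.

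THEOREM 3.3 [9]. *Consider a subset of $\mathbb R$ defined by a first-order formula over the ordered real field, in which finitely many functions analytic near closed cubes, and restricted to those cubes, may appear. This subset is a finite union of points and possibly unbounded intervals.*

## 4. Reduced Marguerre–von Kármán equation

### 4.1. The control as a function of the state

The state need not be a function of the control, so we use the state as the independent variable. Define
$$T\xi=\Delta^2\xi-[\psi,\xi],\qquad Q(\xi)=[B(\xi,\xi),\xi],\qquad N=T+Q,$$
$$D=\{\xi\in H_0^2:T\xi\in L^2\},\qquad\|\xi\|_D^2=\|\xi\|_\Delta^2+\|T\xi\|_0^2.$$
The Hilbert space $D$ contains $C_c^\infty(\omega)$, so it is dense in $Y$. By Lemma 3.1, the trilinear map $[B(\cdot,\cdot),\cdot]$ is bounded from $W^3$ to $L^2$. It is also bounded from $(H_0^2)^3$ to $L^1$.

LEMMA 4.1. *The space $D$ is compactly embedded in $W$, and $N:D\to L^2$ is a continuous polynomial with the following properties.*

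(i) *For $\xi\in H_0^2$ and $u\in L^2$, equation (2.2) holds if and only if $\xi\in D$ and $N(\xi)=u$.*

(ii) *The map $N$ is onto, and preimages of bounded sets are bounded.*

(iii) *If $\xi_n\rightharpoonup\xi$ in $D$, then $N(\xi_n)\rightharpoonup N(\xi)$. If also $N(\xi_n)\to N(\xi)$, then $\xi_n\to\xi$ in $D$.*

(iv) *For $\xi\in D$, we have $\ker N'(\xi)=\ker A'(\xi)$. The range of $N'(\xi)$ is the orthogonal complement of this kernel in $L^2$.*

PROOF. On $D$ we have $\xi=GT\xi+B(\psi,\xi)$, so $D\subset W$ continuously. If $\xi_n\rightharpoonup0$ in $D$, this identity and (B1) give $\xi_n\to0$ in $H_0^2$. The same identity and Lemma 3.1 then give $\xi_n\to0$ in $W$. This proves the first assertion, and (iii) follows from it.

(i) Equation (2.2) says that $\xi=G(u+[\psi,\xi]-Q(\xi))$. By Lemma 3.1,
$$\|\xi\|_W\le c\big(\|u\|_0+\|\psi\|_{H^2}\|\xi\|_\Delta+\|\xi\|_\Delta^3\big). \tag{4.1}$$
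Hence $T\xi=u-Q(\xi)\in L^2$. The converse follows from $GN=A$.

(ii) We claim that $(A(\xi),\xi)_\Delta\ge\frac12\|\xi\|_\Delta^2$ when $\|\xi\|_\Delta$ is large. Otherwise, there are $t_n\to\infty$ and $\eta_n\rightharpoonup\eta$ with $\|\eta_n\|_\Delta=1$ and
$$\tfrac12+t_n^2\|B(\eta_n,\eta_n)\|_\Delta^2\le(B(\psi,\eta_n),\eta_n)_\Delta.$$
The right-hand side is bounded, so $\eta=0$ by (B1) and (B3). It then tends to zero, a contradiction.

Thus $A$ is a coercive, strongly continuous perturbation of the identity, and it is onto by [20, Theorem 27.A]. A bound on $u$ gives a bound on $\|\xi\|_\Delta$, then on $\|\xi\|_W$ by (4.1), and then on $\|T\xi\|_0$.

(iv) As in (i), for $h\in H_0^2$ and $k\in L^2$, the equation $A'(\xi)h=Gk$ holds if and only if $h\in D$ and $N'(\xi)h=k$. Now apply the Fredholm alternative to $A'(\xi)$, using $(Gk,e)_\Delta=(k,e)_0$. □

We call a bounded symmetric bilinear form $b$ on $D$ a *Gårding form* if $b(h,h)\ge\kappa\|h\|_D^2-c\|h\|_0^2$. The associated operator $D\to D^*$ is Fredholm.

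LEMMA 4.2.

(i) *If $j$ is as in (H2), then $(j\circ N)''(\xi)$ is a Gårding form for every $\xi\in D$. It remains one after the addition of a symmetric form that is bounded on $W$.*

(ii) *If $\ell\in D^*$ and a Gårding form $b$ is positive on $\ker\ell\setminus\{0\}$, then $b+a\,\ell\otimes\ell$ is coercive for large $a$.*

PROOF. With $u=N(\xi)$, the form in (i) is
$$j''(u)(N'(\xi)h,N'(\xi)h)+(j'(u),Q''(\xi)(h,h))_0\ge\tfrac\rho2\|Th\|_0^2-c\|h\|_W^2.$$
The compact embedding gives $\|h\|_W\le\delta\|h\|_D+c_\delta\|h\|_0$ for every $\delta>0$, and (i) follows.

If (ii) fails, there are $h_n\rightharpoonup h$ with $\|h_n\|_D=1$ and $b(h_n,h_n)+n\ell(h_n)^2\le1/n$. Then $\ell(h)=0$, and $b(h,h)\le0$ by weak lower semicontinuity. Hence $h=0$, which gives $\liminf b(h_n,h_n)\ge\kappa$, a contradiction. □

### 4.2. Critical radii

For $w\in L^2$, put $q_w(\xi)=\frac12\|N(\xi)-w\|_0^2$, and write $q=q_{u_c}$. Define
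$$\mathcal X_R=\{\xi\in D:q(\xi)\le R^2/2\},\qquad\mathcal S_R=\{\xi\in D:q(\xi)=R^2/2,\ q'(\xi)=0\}.$$
By Lemma 4.1, $\mathcal X_R$ is the set of admissible states. It is nonempty, weakly compact in $D$ and compact in $Y$. Moreover,
$$q'(\xi)=0\iff N(\xi)-u_c\in\ker A'(\xi). \tag{4.2}$$
We call $\Sigma=\{R>0:\mathcal S_R\neq\emptyset\}$ the set of *critical radii*.

LEMMA 4.3. *Let $(\epsilon_n)$ be bounded in $\mathbb R$, let $w_n\to w$ in $L^2$, and let $\xi_n\in\mathcal X_R$ satisfy*
$$\epsilon_n(\xi_n-z,h)_Y+q_{w_n}'(\xi_n)h=0\quad\text{for all }h\in D.$$
*Then $(\xi_n)$ has a subsequence that converges in $D$.*

PROOF. We may assume that $h_n=\xi_n-\xi\rightharpoonup0$ in $D$ for some $\xi$. Then $h_n\to0$ in $W$. Testing with $h_n$ gives $(N(\xi_n)-w_n,Th_n)_0\to0$. Therefore
$$\|Th_n\|_0^2=-(T\xi+Q(\xi_n)-w_n,Th_n)_0+o(1)\to0.\qquad\square$$

The next proof follows the idea of the analytic Morse–Sard theorem of Fučík et al. [11].

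THEOREM 4.4. *For every $R>0$, the critical points of $q$ in $\mathcal X_R$ form a compact subset of $D$. This set is a finite union of connected, finite-dimensional analytic submanifolds, on each of which $q$ is constant.*

PROOF. Compactness follows from Lemma 4.3 with $\epsilon_n=0$ and $w_n=u_c$. The map $q':D\to D^*$ is polynomial, and its derivative is Fredholm by Lemma 4.2(i). By Lemma 3.2(ii), the set is covered by finitely many connected manifolds of critical points. The function $q$ is constant on each of them, so those that meet $\mathcal X_R$ are contained in it. □

Separating these manifolds according to the value of $q$ gives the following result.

THEOREM 4.5. *The set $\Sigma\cap(0,R]$ is finite for every $R>0$. Each $\mathcal S_R$ is compact in $D$ and is a finite union of finite-dimensional analytic submanifolds.*

## 5. Existence of an optimal control

By Lemma 4.1(i), problem (2.3) consists in minimizing
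$$f_z(\xi)=J(\xi)-(z,\xi)_Y+j(N(\xi))$$
over $\mathcal X_R$. Let $m(z)$ be the infimum and $\mathcal M(z)$ the set of minimizers. Existence is obtained by the direct method, as for plates in [5].

THEOREM 5.1. *Under (H1), $\mathcal M(z)$ is nonempty for every $z$, and $m$ is concave and Lipschitz. If $z_n\to z$ and $\xi_n\in\mathcal M(z_n)$, then a subsequence of $(\xi_n)$ converges in $D$ to an element of $\mathcal M(z)$.*

PROOF. By Lemma 4.1, $f_z$ is weakly sequentially lower semicontinuous on the weakly compact set $\mathcal X_R$, so the minimum is attained. The function $m$ is an infimum of affine functions with bounded slopes, hence it is concave and Lipschitz.

Let $\xi_n\rightharpoonup\xi$ along a subsequence. Then $f_z(\xi)\le\lim m(z_n)=m(z)$. It follows that $\xi\in\mathcal M(z)$ and $j(N(\xi_n))\to j(N(\xi))$. Strong convexity of $j$ gives $N(\xi_n)\to N(\xi)$, and Lemma 4.1(iii) applies. □

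## 6. Characterization of the optimal control

### 6.1. Necessary optimality condition

THEOREM 6.1. *Assume (H1). Let $\xi^*$ be a local minimizer of $f_z$ on $\mathcal X_R$ in the norm of $D$, and let $u^*=N(\xi^*)$. Suppose that $\xi^*\notin\mathcal S_R$, which is automatic if $R\notin\Sigma$. Then there is exactly one pair $(p,\mu)\in H_0^2\times[0,\infty)$ such that*
$$\begin{cases}(A'(\xi^*)p,h)_\Delta=J'(\xi^*)h-(z,h)_Y\quad\text{for all }h\in H_0^2,\\ p+j'(u^*)+\mu(u^*-u_c)=0,\qquad\mu(\|u^*-u_c\|_0-R)=0.\end{cases} \tag{6.1}$$

The second line is the multiplier form of the variational inequality in [17, Section 6.3]. The operator $A'(\xi^*)$ may be singular.

PROOF. There is one scalar constraint, and it is either inactive or has nonzero derivative. Hence there is exactly one $\mu\ge0$ that satisfies the complementarity condition and
$$f_z'(\xi^*)+\mu q'(\xi^*)=0. \tag{6.2}$$
Define $p\in L^2$ by the second line of (6.1), and let $\ell(h)$ be the right-hand side of the first line. Then (6.2) reads $(p,N'(\xi^*)h)_0=\ell(h)$ for $h\in D$.

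By Lemma 4.1(iv), $\ell$ vanishes on $\ker A'(\xi^*)$. So the first line has a solution $p_0\in H_0^2$. For $h\in D$, we have $(A'(\xi^*)p_0,h)_\Delta=(p_0,N'(\xi^*)h)_0$. Thus $p-p_0$ is orthogonal to the range of $N'(\xi^*)$, and it lies in $\ker A'(\xi^*)$. This proves (6.1). Conversely, (6.1) implies (6.2), which gives uniqueness. □

### 6.2. Uniqueness for generic targets

Part (ii) of the next proof is an infinite-dimensional version of the genericity of second-order conditions; compare Spingarn and Rockafellar [18].

THEOREM 6.2. *Assume (H2), and let $R>0$. The set $\mathcal N$ of targets with more than one optimal pair is nowhere dense and Gauss null. If $R\notin\Sigma$, then outside a closed Gauss null set the optimal pair is unique and is a locally Lipschitz function of $z$ with values in $H_0^2\times L^2$.*

PROOF. (i) *Quadratic growth.* Fix a nondegenerate Gaussian measure on $Y$, and let $(e_n)$ be an orthonormal basis of eigenvectors of its covariance. Let $Z$ be the Borel set of those $z$ for which
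$$\liminf_{t\to0}t^{-2}\big(m(z+te_n)+m(z-te_n)-2m(z)\big)>-\infty\quad\text{for all }n.$$
A concave function on a line has a second-order expansion almost everywhere. By Fubini's theorem, $Z$ has full measure. In particular, $Z$ is dense.

Let $z\in Z$, $\xi^*\in\mathcal M(z)$ and $\xi\in\mathcal X_R$. We have
$$m(z+te_n)\le f_z(\xi)-t(e_n,\xi)_Y,\qquad m(z-te_n)\le m(z)+t(e_n,\xi^*)_Y.$$
Hence there are $c_n,t_n>0$, independent of $\xi$, such that
$$f_z(\xi)-m(z)\ge t(e_n,\xi-\xi^*)_Y-c_nt^2\quad\text{for }|t|\le t_n. \tag{6.3}$$
If $\xi\in\mathcal M(z)$, this forces $(e_n,\xi-\xi^*)_Y=0$ for all $n$. Thus $\mathcal N\cap Z=\emptyset$. Since the measure was arbitrary, $\mathcal N$ is Gauss null.

Now let $\xi(s)=\xi^*+sh+o(s)$, $s\ge0$, be a curve in $\mathcal X_R$ with $h\ne0$. Choose $n$ with $(e_n,h)_Y\neq0$, and take $t=s(e_n,h)_Y/(2c_n)$ in (6.3). We obtain
$$\liminf_{s\downarrow0}s^{-2}\big(f_z(\xi(s))-m(z)\big)>0. \tag{6.4}$$

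(ii) *Minimizers outside $\mathcal S_R$.* Let $z\in Z$ have the minimizer $\xi^*\notin\mathcal S_R$, with multiplier $\mu$. Put $\hat q=q-R^2/2$ and $L=f_z+\mu\hat q$, so that $L'(\xi^*)=0$.

If $\mu>0$, every $h\in\ker q'(\xi^*)$ is tangent to a curve in $\{\hat q=0\}$, along which $L=f_z$. By (6.4), $L''(\xi^*)$ is positive on $\ker q'(\xi^*)\setminus\{0\}$. If $\mu=0$, then for every $h$ one of $\pm h$ is the initial velocity of a curve in $\mathcal X_R$. In this case $L''(\xi^*)$ is positive on $D\setminus\{0\}$. By Lemma 4.2, the form $L''(\xi^*)+a\,q'(\xi^*)\otimes q'(\xi^*)$ is coercive for some $a\ge0$, where we take $a=0$ if $\mu=0$.

Let $z_1,z_2$ be close to $z$, and let $\xi_i\in\mathcal M(z_i)$. By Theorem 5.1, both $\xi_i$ are close to $\xi^*$ in $D$, so they lie outside $\mathcal S_R$. Their multipliers $\mu_i$ are close to $\mu$. This is clear if $\hat q(\xi^*)<0$. Otherwise it follows by evaluating (6.2) on a fixed $h$ with $q'(\xi^*)h\ne0$. Consequently, the functionals
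$$L_i=f_{z_i}+\mu_i\hat q+\tfrac a2\hat q^2$$
satisfy $L_i''(h,h)\ge2\kappa\|h\|_D^2$ on a fixed ball around $\xi^*$.

If $a>0$, then $\mu_1,\mu_2>0$ and $\hat q(\xi_1)=\hat q(\xi_2)=0$. So in all cases $L_1'(\xi_1)=0$, $L_1(\xi_1)=f_{z_1}(\xi_1)$ and $L_1(\xi_2)\le f_{z_1}(\xi_2)$. Hence
$$f_{z_1}(\xi_2)-f_{z_1}(\xi_1)\ge\kappa\|\xi_1-\xi_2\|_D^2.$$
Exchanging the indices and adding gives
$$2\kappa\|\xi_1-\xi_2\|_D^2\le(z_1-z_2,\xi_1-\xi_2)_Y.$$
Thus the optimal pair is unique and Lipschitz near $z$. If $R\notin\Sigma$, the open set of targets with this property contains $Z$ for each choice of the measure. This proves the last assertion of the theorem.

(iii) *Arbitrary radii.* Suppose that $\mathcal N$ is dense in a nonempty open set $U$. By (ii), the minimizer for each $z\in U\cap Z$ lies in $\mathcal S_R$. By Theorem 5.1, $\mathcal M(z)$ then meets $\mathcal S_R$ for every $z\in U$.

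By Theorem 4.5, $\mathcal S_R$ is a countable union of compact sets $P_k$, each contained in a finite-dimensional analytic manifold $\Gamma_k\subset\mathcal S_R$. The sets $\{z:\mathcal M(z)\cap P_k\neq\emptyset\}$ are closed. By Baire's theorem, one of them contains a nonempty open set $U'\subset U$.

Take $z\in U'\cap Z$, with minimizer $\xi^*\in P_k$. By (6.4), $\xi^*$ is a nondegenerate minimum of $f_z|_{\Gamma_k}$. For $z'$ near $z$, the implicit function theorem gives a unique critical point $\xi(z')$ of $f_{z'}|_{\Gamma_k}$ near $\xi^*$, and it is $C^1$ in $z'$. By Theorem 5.1, every element of $\mathcal M(z')\cap P_k$ equals $\xi(z')$. Hence $m(z')=f_{z'}(\xi(z'))$ is $C^1$ near $z$.

Every $\xi\in\mathcal M(z')$ satisfies $m(z'+y)\le m(z')-(y,\xi)_Y$ for all $y\in Y$, so $\xi=-\nabla m(z')$. Thus $\mathcal N$ misses a neighbourhood of $z$, a contradiction. □

### 6.3. Uniqueness for all but finitely many weights

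For the cost (2.4), let $\mathcal P(z)$ be the set of $\rho>0$ for which there is more than one optimal pair. Put $\mathcal E_R=\{\xi\in D:q(\xi)=R^2/2\}$.

THEOREM 6.3. *Assume (2.1), and let $u_c,u_d\in L^2$ and $R>0$ be arbitrary.*

(i) *For every $z\in Y\setminus\mathcal E_R$, the set $\mathcal P(z)$ is a finite union of points and intervals.*

(ii) *For every $z$ outside a meagre, Gauss null subset of $Y$, the set $\mathcal P(z)$ is finite.*

PROOF. (i) Write $f^\rho=\frac12\|\cdot-z\|_Y^2+\rho q_{u_d}$ and $w(t)=(1-t)u_d+tu_c$. Define $F:\mathbb R^2\times D\to D^*$ by
$$F(\epsilon,t,\xi)=\epsilon(\xi-z,\cdot)_Y+q_{w(t)}'(\xi).$$
This map is polynomial, and its derivative is Fredholm by Lemma 4.2(i).

Every minimizer $\xi$ of $f^\rho$ on $\mathcal X_R$ satisfies $F(\epsilon,t,\xi)=0$ for some $\epsilon\in[0,1/\rho]$ and $t\in[0,1]$. Indeed, if $\xi\in\mathcal S_R$, we take $(\epsilon,t)=(0,1)$. Otherwise, we divide (6.2) by $\rho+\mu$ and take
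$$\epsilon=\frac1{\rho+\mu},\qquad t=\frac{\mu}{\rho+\mu}.$$

We claim that there is $\rho_0\ge0$ such that the minimizer is unique for $0<\rho\le\rho_0$, and these numbers $\epsilon$ have a common bound $\epsilon_0$ for $\rho>\rho_0$.

*Case 1: $z\notin\mathcal X_R$.* We take $\rho_0=0$. Suppose that $F(\epsilon_n,t_n,\xi_n)=0$ with $\epsilon_n\to\infty$, $t_n\in[0,1]$ and $\xi_n\in\mathcal X_R$. Along a subsequence, $\xi_n\rightharpoonup\xi\in\mathcal X_R$. Dividing by $\epsilon_n$ gives $(\xi-z,h)_Y=0$ for all $h\in D$. Hence $z=\xi$, a contradiction.

*Case 2: $z\in\mathcal X_R$.* Since $z\notin\mathcal E_R$, it is an interior point of $\mathcal X_R$ in $D$. Every minimizer $\xi_\rho$ satisfies
$$\tfrac12\|\xi_\rho-z\|_Y^2+\rho q_{u_d}(\xi_\rho)\le\rho q_{u_d}(z).$$
As $\rho\to0$, it follows that $\xi_\rho\rightharpoonup z$ in $D$. Also $\|N(\xi_\rho)-u_d\|_0\le\|N(z)-u_d\|_0$, so the weak convergence of $N(\xi_\rho)$ is strong. By Lemma 4.1(iii), $\xi_\rho\to z$ in $D$, for any choice of the minimizers.

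By Lemma 4.2(i), there are $a>0$ and a ball of $D$ around $z$, contained in $\mathcal X_R$, on which $q_{u_d}+\frac a2\|\cdot-z\|_Y^2$ is strictly convex. For $\rho\le1/a$, the functional $f^\rho$ is strictly convex on this ball. So the minimizer is unique for all $\rho$ up to some $\rho_0>0$, and we take $\epsilon_0=1/\rho_0$. This proves the claim.

By Lemma 4.3, the zeros of $F$ in $[0,\epsilon_0]\times[0,1]\times\mathcal X_R$ form a compact set. Lemma 3.2(i), followed by projection onto $D$, gives finitely many analytic maps $g_i$ such that the sets $g_i([-1,1]^{d_i})$ together contain all minimizers for all $\rho>\rho_0$. Put
$$I_i=\{y\in[-1,1]^{d_i}:q(g_i(y))\le R^2/2\}.$$
The set $\bigcup_ig_i(I_i)$ lies in $\mathcal X_R$ and contains all these minimizers. Therefore $\rho>\rho_0$ belongs to $\mathcal P(z)$ if and only if there are indices $i,k$ and points $y\in I_i$, $y'\in I_k$ such that
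$$\|g_i(y)-g_k(y')\|_D^2>0$$
and
$$f^\rho(g_i(y))=f^\rho(g_k(y'))\le f^\rho(g_l(y''))\quad\text{for all }l\text{ and all }y''\in I_l.$$
The functions in this condition are affine in $\rho$, with coefficients that are analytic near closed cubes. Theorem 3.3 gives (i).

(ii) The set $\mathcal E_R=\mathcal X_R\setminus\bigcup_{n\ge2}\mathcal X_{R-R/n}$ is Borel in $Y$. It lies in a compact set, so it is nowhere dense. A line that contains two of its points lies in $D$. Along such a line, with direction $e\neq0$, the function $q$ is a polynomial of degree six, because $Q(e)\ne0$ by (B2) and (B3). So every line meets $\mathcal E_R$ in at most six points, and $\mathcal E_R$ is Gauss null by Fubini's theorem.

Remove from $Y$ the set $\mathcal E_R$ and the sets $\mathcal N$ of Theorem 6.2 for all rational $\rho>0$. The removed set is meagre and Gauss null. For every remaining $z$, the set $\mathcal P(z)$ contains no rational number, so it is finite by (i). □

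### 6.4. Uniqueness for every target

The threshold in [17] comes from estimating $p$ through the adjoint equation. We estimate it through the second line of (6.1), which gives a bound proportional to $\rho+\mu$. The underlying idea is Polyak's convexity principle for images of small balls [16]. Certifying global optimality by a bound on the adjoint state is also the method of Ahmad Ali et al. [1].

THEOREM 6.4. *Assume (H1), $K>0$, $u_c=0$ and $\|\psi\|_{H^2}\le b$. There is $c_0=c_0(\omega,b)>0$ with the following property. If*
$$R\sup_{\|u\|_0\le R}\|j'(u)\|_0\le c_0\,\rho K^3, \tag{6.5}$$
*then for every $z\in Y$ there is exactly one optimal pair $(\xi(z),u(z))$. It is the only admissible pair for which (6.1) is solvable, and*
$$\|u(z_1)-u(z_2)\|_0\le c(\omega,b)\,(\rho K)^{-1}\|z_1-z_2\|_Y.$$

For $j=\frac\rho2\|\cdot-u_d\|_0^2$, condition (6.5) is $R(R+\|u_d\|_0)\le c_0K^3$. It involves neither $\rho$ nor $J$.

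PROOF. In this proof, constants depend only on $\omega$ and $b$. Let $d=\rho^{-1}\sup_{\|u\|_0\le R}\|j'(u)\|_0$. Since $\|j'(u)-j'(-u)\|_0\ge2\rho\|u\|_0$, we have $d\ge R$. Hence $r=c_PR/K$ satisfies $r^2\le c_P^2c_0K$. We take $c_0$ so small that $r\le1$.

Testing (2.2) with $\xi$ gives $\|\xi\|_\Delta\le r$ on $\mathcal X_R$. Then $\|\xi\|_W\le cr$ by (4.1). For small $c_0$,
$$A'(\xi)\ge(K-cr^2)I\ge\tfrac K2I\quad\text{whenever }\|\xi\|_\Delta\le r. \tag{6.6}$$
In particular, $R\notin\Sigma$ by (4.2).

Let $\xi,\xi+h\in\mathcal X_R$, and put $u=N(\xi)$ and $k=N(\xi+h)-u$. By (6.6), $\|h\|_\Delta\le2c_PK^{-1}\|k\|_0$. Subtracting the two state equations and using Lemma 3.1, we obtain
$$\|h\|_W\le c(\|k\|_0+\|h\|_\Delta)\le cK^{-1}\|k\|_0. \tag{6.7}$$
The remainder $E=k-N'(\xi)h$ consists of the terms of $Q(\xi+h)$ of degree two and three in $h$. Therefore
$$\|E\|_0\le cr\|h\|_W^2\le c_1RK^{-3}\|k\|_0^2,$$
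where $c_1$ does not depend on $c_0$.

Suppose that $(\xi,u,p,\mu)$ satisfies (6.1). Then $\|p\|_0\le(\rho+\mu)d$. Complementarity gives $\mu\big((u,k)_0+\frac12\|k\|_0^2\big)\le0$. By (H1),
$$\begin{aligned}f_z(\xi+h)-f_z(\xi)&\ge(p,N'(\xi)h)_0+(j'(u)+\mu u,k)_0+\tfrac{\rho+\mu}2\|k\|_0^2\\&=-(p,E)_0+\tfrac{\rho+\mu}2\|k\|_0^2\\&\ge(\rho+\mu)\big(\tfrac12-c_1c_0\big)\|k\|_0^2.\end{aligned}$$
If $c_1c_0\le\frac14$, this is at least $\frac\rho4\|k\|_0^2$. In view of (6.7), $\xi$ is the unique minimizer. Theorems 5.1 and 6.1 provide such a $\xi$ for every $z$.

Adding the inequalities for two targets gives
$$\tfrac\rho2\|u(z_1)-u(z_2)\|_0^2\le(z_1-z_2,\xi(z_1)-\xi(z_2))_Y,$$
and the Lipschitz estimate follows from (6.7). □

## 7. Sharpness of the results

### 7.1. Exceptional targets

The first lemma is a variant of the convexity of Chebyshev sets, which was applied to tracking problems in [7].

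LEMMA 7.1. *Suppose that $\xi_\pm\in\mathcal X_R$ and $\xi_0=\frac12(\xi_++\xi_-)\notin\mathcal X_R$. Then, for every cost satisfying (H1), some target has more than one optimal pair.*

PROOF. Suppose that $\mathcal M(z)=\{\xi(z)\}$ for all $z$. The map $\xi(\cdot)$ is continuous by Theorem 5.1, and
$$-(y,\xi(z+y))_Y\le m(z+y)-m(z)\le-(y,\xi(z))_Y.$$
So $\nabla m(z)=-\xi(z)$.

The concave function $g(z)=m(z)+(z,\xi_0)_Y$ is bounded above by $\frac12(f_0(\xi_+)+f_0(\xi_-))$. For $\delta>0$, the function $g-\frac\delta2\|\cdot\|_Y^2$ therefore has a maximizer $z_\delta$, and $\delta\|z_\delta\|_Y^2\le c$. It follows that $\xi_0-\xi(z_\delta)=\delta z_\delta\to0$ as $\delta\to0$. This is impossible, since $\mathcal X_R$ is closed in $Y$. □

THEOREM 7.2. *For all data (2.1) and every $u_c\in L^2$, there is $R_0$ with the following property. For every $R\ge R_0$ and every cost satisfying (H1), some target has more than one optimal pair.*

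PROOF. Choose $\eta\in C_c^\infty(\omega)\setminus\{0\}$ with $\|Q(2\eta)\|_0<1$, and put $\chi=B(\eta,\eta)$. Since $\chi\in H_0^2\setminus\{0\}$, we have $\partial_{22}\chi\ne0$. Choose $\varphi\in C_c^\infty(\omega)$ with $\|\varphi\,\partial_{22}\chi\|_0=3$, and put $a_n=n^{-2}\varphi\sin(nx_1)$.

The sequence $(a_n)$ is bounded in $W^{2,\infty}$ and tends weakly to zero in $H_0^2$. By (B1), in $L^2$,
$$Q(2a_n)\to0,\qquad Q(\eta+a_n)=Q(\eta)-\varphi\sin(nx_1)\,\partial_{22}\chi+o(1).$$
The norm of the oscillating term tends to $3/\sqrt2$. So we can fix $n$ with $\|Q(2a_n)\|_0<1<\|Q(\eta+a_n)\|_0$.

For each $\zeta\in D$, we have $R^{-1}(N(R^{1/3}\zeta)-u_c)\to Q(\zeta)$ as $R\to\infty$. Hence Lemma 7.1 applies for large $R$, with $\xi_+=2R^{1/3}\eta$ and $\xi_-=2R^{1/3}a_n$. □

### 7.2. The uniformly compressed circular plate

Let $\omega$ be the unit disc, $\theta=0$ and $\theta_0=-|x|^2/2$. Then $T=T_\lambda=\Delta^2+\lambda\Delta$ and $D=H^4\cap H_0^2$. It is classical that the first buckling load $\lambda_1$ is simple and has a positive eigenfunction $e$, given by Bessel functions. We normalize $\|e\|_0=1$. For $0\le\lambda\le\lambda_1$, we have $K=1-\lambda/\lambda_1$ and $T_\lambda e=K\Delta^2e$. Put $\alpha=\|B(e,e)\|_\Delta^2>0$.

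The next theorem shows that the order $K^{3/2}$ of the radius in Theorem 6.4 cannot be improved, even when states are unique.

THEOREM 7.3. *For this plate, there is $M>0$ such that the following holds when $u_c=0$, $R=MK^{3/2}$ and $\lambda<\lambda_1$ is close enough to $\lambda_1$. Every admissible control has exactly one state. Nevertheless, for every cost satisfying (H1), some target has two different optimal controls.*

PROOF. Since $\int_\omega Q(e)\,dx=0<\int_\omega e\,dx$, we can write $Q(e)=\alpha e+\beta g$ with $\beta>0$, $\|g\|_0=1$ and $(g,e)_0=0$. Choose $\phi\in D$ with $T_{\lambda_1}\phi=g$.

For $(t,s)\in\mathbb R^2$, put $\xi_{t,s}=R^{1/3}te+Rs\phi$. For fixed $M$, as $K\to0$,
$$R^{-1}N(\xi_{t,s})\to M^{-2/3}t\,\Delta^2e+\alpha t^3e+(s+\beta t^3)g\quad\text{in }L^2.$$
Let $H(t,s)=\alpha^2t^6+(s+\beta t^3)^2$. The upper boundary of $\{H\le1\}$ is the graph of $(1-\alpha^2t^6)^{1/2}-\beta t^3$, which is strictly convex for small $t<0$. So there are two points with $H<1$ whose midpoint has $H>1$. If $M$ is fixed large and $K$ is then small, the corresponding states satisfy the hypothesis of Lemma 7.1.

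It remains to show that $A$ is injective on $\mathcal X_R$. Constants may now depend on $M$. Let $P$ be the orthogonal projection of $H_0^2$ onto $e^\perp$. The operator $S$ commutes with $P$, and $S\ge\kappa I$ on $e^\perp$ uniformly for $0\le\lambda\le\lambda_1$. From (2.2),
$$\|\xi\|_\Delta\le cK^{1/2},\qquad\|P\xi\|_\Delta\le cK^{3/2}$$
on $\mathcal X_R$, and hence on its convex hull.

For $\xi=\tau e+P\xi$ in this hull, we have $\tau^2\le cK$ and $\|C'(\xi)-\tau^2C'(e)\|\le cK^2$. Since $(C'(e)e,e)_\Delta=3\alpha>0$, Young's inequality gives $(C'(e)h,h)_\Delta\ge-c\|Ph\|_\Delta^2$. For small $K$, it follows that
$$(A'(\xi)h,h)_\Delta\ge K\|h-Ph\|_\Delta^2+(\kappa-cK)\|Ph\|_\Delta^2-cK^2\|h\|_\Delta^2\ge\tfrac K2\|h\|_\Delta^2.$$
So $A$ is strictly monotone on the hull, and hence injective there. □

Finally, the exceptional sets in Theorems 6.1 and 6.3 can be nonempty in an essential way.

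THEOREM 7.4. *For this plate and the cost (2.4), there are $\lambda$, $R$, $u_c=u_d$ and a nonempty open set of targets $z$ for which:*

(i) *the set $\mathcal P(z)$ is nonempty;*

(ii) *for small $\rho$, the optimal pair is unique, but (6.1) has no solution.*

PROOF. At $(t,\lambda)=(0,\lambda_1)$, the operator $A'(te)=S+t^2C'(e)$ has the simple isolated eigenvalue $0$. Its derivative in $\lambda$ is $-1/\lambda_1$. By the implicit function theorem, for small $t>0$ there is $\lambda$ near $\lambda_1$ with $\ker A'(te)=\mathbb Re_t$. Here $\|e_t\|_0=1$ and $e_t\to e$ in $H_0^2$ as $t\to0$. By (B2), for small $t>0$,
$$(e_t,Q''(te)(e_t,e_t))_0=6t\,(B(e,e_t),B(e_t,e_t))_\Delta>0. \tag{7.1}$$

Fix such $t$ and $\lambda$. Put $\xi_0=te$ and $u_c=u_d=N(\xi_0)-Re_t$. Then $\xi_0\in\mathcal S_R$ by (4.2), and
$$q''(\xi_0)(h,h)=\|N'(\xi_0)h\|_0^2+R\,(e_t,Q''(\xi_0)(h,h))_0.$$
By Lemma 4.1(iv), the first term controls the squared distance in $D$ from $h$ to $\mathbb Re_t$. Together with (7.1), this shows that $q''(\xi_0)$ is coercive for small $R$. Fix such an $R$. Then $\xi_0$ is an isolated point of $\mathcal X_R$ in $D$.

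It is also isolated in $Y$. Indeed, let $\xi_n\in\mathcal X_R$ converge to $\xi_0$ in $Y$. Then $N(\xi_n)-u_c\rightharpoonup Re_t$ with norms at most $R$, so this convergence is strong. Lemma 4.1(iii) gives $\xi_n\to\xi_0$ in $D$.

Thus $\mathcal X'=\mathcal X_R\setminus\{\xi_0\}$ is weakly compact in $D$. It contains a solution of $N(\xi)=u_d$, and its distance from $\xi_0$ in $Y$ is some $3\delta>0$. Let $\|z-\xi_0\|_Y<\delta$ and $(z-\xi_0,e_t)_Y\neq0$. The continuous function
$$\rho\mapsto\min_{\mathcal X'}f^\rho-f^\rho(\xi_0)$$
is positive for small $\rho$ and negative for large $\rho$. Its zeros belong to $\mathcal P(z)$, which proves (i).

For small $\rho$, the only minimizer is $\xi_0$. Taking $h=e_t$ in (6.1) would give $(\xi_0-z,e_t)_Y=0$. This proves (ii). □

## 8. Conclusions and commentary

For quadratic tracking with a generic target, uniqueness needs no smallness of the curvature, the lateral load or the ball of controls, and it fails for at most finitely many control weights. The exceptional targets cannot be removed by Theorem 7.2, and the exceptional weights and radii cannot be removed by Theorem 7.4.

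Below buckling, Theorem 6.4 removes the threshold on the weight for every target, under the restriction (6.5). Our constant $c_0$ is not explicit, and it may allow smaller balls than those of [17]. For a prescribed target and a large weight on those larger balls, [17, Theorem 6.3] remains the applicable result.

Our proof gives no bound on the number of exceptional weights. It also uses the fact that the admissible set is a ball, and it does not cover pointwise bounds on the load.
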